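# CONVERGENCE OF THE PRODUCT FORMULA AND OPTIMAL KOBAYASHI-TYPE ESTIMATES FOR NONAUTONOMOUS ACCRETIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much regularity in time makes the proximal approximations of $\dot x+A(t)x\ni0$ converge, for $m$-accretive operators in arbitrary Banach spaces. Regularity is measured by a continuous modulus $\Theta(s,t,N)$, which bounds the change of the operator between the times $s$ and $t$ at points where it has size at most $N$. For moduli of the form $\vartheta(|t-s|,N)$, convergence holds for every family if, and only if, every positive sublevel set of $\vartheta$ in $[0,1]\times[0,\infty)$ has infinite area. In that case we prove a Kobayashi-type error estimate and a matching worst-case lower bound. For moduli that are not translation invariant we give a variational sufficient condition. When $\Theta$ is concave in $N$, it is also necessary up to a constant factor in $\Theta$. All the counterexamples are scalar Hamilton–Jacobi equations on an interval.

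*2020 Mathematics Subject Classification.* Primary 47H06, 47J35; Secondary 34G25, 65J08.

*Key words and phrases.* Accretive operators, product formula, nonautonomous differential inclusions, Kobayashi inequality.

## 1. Introduction.

Let $A(t)$, $t\ge0$, be $m$-accretive operators in a Banach space, with resolvents $J_\lambda(t)=(I+\lambda A(t))^{-1}$. Solutions of

$$\dot x+A(t)x\ni0,\qquad x(t_0)=u, \tag{1.1}$$

are usually constructed as limits of proximal iterations. The simplest instance is the product formula

$$U(T,t_0)u=\lim_{m\to\infty}J_\lambda(t_0+m\lambda)\cdots J_\lambda(t_0+\lambda)u,\qquad\lambda=\frac{T-t_0}m. \tag{1.2}$$

For a constant operator the limit exists by the theorem of Crandall and Liggett [7], and Kobayashi's inequality [12] extends this to arbitrary stepsizes.

For variable operators, following Kato [10, 11], Crandall and Pazy [8] proved convergence under either of two hypotheses. On bounded sets, $\lambda^{-1}\|J_\lambda(t)x-J_\lambda(s)x\|$ must be at most a multiple of

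* $\|f(t)-f(s)\|$, with $f$ continuous; or
* $\|f(t)-f(s)\|\,(1+|A(s)x|)$, with $f$ continuous and of bounded variation.

The same alternative, between an increment that does not grow with the size of the operator and an increment of bounded variation, organizes the later work of Evans [9], Pavel [15] and Kobayasi, Kobayashi and Oharu [13]. For classical solutions of linear equations, Schmid and Griesemer [16] showed that Lipschitz dependence on time cannot be relaxed to Hölder dependence.

Alvarez and Peypouquet [1] obtained Kobayashi-type estimates that compare two different families of operators through a coupling $\Theta(s,t)$, and used them to study asymptotic equivalence. Their coupling does not depend on the size of the operators, and they take the existence of the limit (1.2) as an assumption.

We let the coupling depend in an arbitrary way on the size $N$ of the operator, and ask which couplings force the limit to exist. There are three main results. Moduli are defined in section 2.

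1. For a translation invariant modulus $\vartheta(|t-s|,N)$, the limit exists for all families in all Banach spaces if, and only if,
$$\operatorname{area}\{(r,N)\in[0,1]\times[0,\infty):\ \vartheta(r,N)\le\varepsilon\}=\infty\quad\text{for every }\varepsilon>0. \tag{1.3}$$
For example, increments that grow like $N^\theta$, $0<\theta\le1$, require exactly the Hölder exponent $\theta$ in time.

2. The same areas determine the worst-case error of (1.2). For $\vartheta=r^\alpha(1+N)^\theta$ with $0\le\theta<\alpha<1$, its exact order is $m^{-(\alpha-\theta)/(2-2\theta)}$.

3. To a general modulus $\Theta(s,t,N)$ we associate a minimization problem over partitions. If its value is always zero, the limit exists. If not, and $\Theta$ is concave in $N$, the limit fails to exist for some family with modulus $12\Theta$.

For the positive results we compare a proximal sequence with the trajectory of a second, piecewise constant family, whose intervals of constancy shrink as the trajectory loses regularity. For the negative ones we use the equation $u_t+u_x+\Theta(x\wedge t,t,u_x^+)=0$ and show that it creates a jump along $x=t$. In the general case, the value function of the minimization problem provides the barrier that forces the jump.

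Several ingredients come from earlier work. Freezing the operator goes back to [10], and the comparison of two different families is the viewpoint of [1]. Regularizing coefficients on a time scale that depends on the frequency is a classical device for wave equations [4, 5]. Our value function is modeled on the $K$-functional of interpolation theory (see [3] for accretive operators), and the use of barriers for monotone schemes is standard [2]. We treat only $m$-accretive operators and continuous moduli, so we do not cover the measurable dependence of [9] or the moving domains of [13, 15].

Section 2 fixes the setting. Section 3 states the generation theorems and gives applications, including one to asymptotic equivalence. The estimates behind them are stated in section 4, and section 5 contains the remaining proofs.

## 2. Preliminaries.

Let $X$ be a real Banach space. An operator $A:X\rightrightarrows X$ is *$m$-accretive* if, for each $\lambda>0$, its resolvent $J_\lambda$ is a nonexpansive map defined on all of $X$. As in [6], set

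$$|Ax|=\sup_{\lambda>0}\frac{\|x-J_\lambda x\|}{\lambda}.$$

This function is lower semicontinuous, and $|Ax|\le\|v\|$ for $v\in Ax$. In particular $|AJ_\lambda x|\le|Ax|$. The set where it is finite lies between $D(A)$ and $\overline{D(A)}$.

By [7], for $x\in\overline{D(A)}$ the limit $S(t)x=\lim_{\mu\downarrow0}J_\mu^{\lfloor t/\mu\rfloor}x$ exists locally uniformly in $t$ and defines a semigroup. The preceding facts give

$$|AS(t)x|\le|Ax|,\qquad\|S(t)x-S(s)x\|\le|t-s|\,|Ax|. \tag{2.1}$$

**Definition 2.1.** A *modulus* is a continuous function $\Theta:[0,\infty)^3\to[0,\infty)$ such that:

i) $\Theta(\cdot,\cdot,N)$ is a pseudometric for each $N$;

ii) $\Theta(s,t,N)\le\Theta(s',t',N')$ whenever $s'\le s\le t\le t'$ and $N\le N'$.

It is *stationary* if $\Theta(s,t,N)=\vartheta(|t-s|,N)$ for some function $\vartheta$. A family $\{A(t)\}_{t\ge0}$ of $m$-accretive operators *has modulus* $\Theta$ if

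$$\|J_\lambda(t)x-J_\lambda(s)x\|\le\lambda\,\Theta(s,t,|A(s)x|) \tag{2.2}$$

for all $\lambda>0$, $s,t\ge0$ and $x$ with $|A(s)x|<\infty$.

Inequality (2.2) implies

$$|A(t)x|\le|A(s)x|+\Theta(s,t,|A(s)x|). \tag{2.3}$$

Hence $\overline D:=\overline{D(A(t))}$ does not depend on $t$.

**Remark 2.2.** Suppose the operators are single-valued, have a common domain, and satisfy

$$\|A(t)y-A(s)y\|\le\Theta(s,t,\|A(s)y\|).$$

Then (2.2) holds. Indeed, $y=J_\lambda(s)x$ satisfies $\|A(s)y\|\le|A(s)x|$ and $y=J_\lambda(t)\big(x+\lambda A(t)y-\lambda A(s)y\big)$.

In the notation of [1], (2.2) also follows from $\Delta([x,v],[y,w])\le\Theta(s,t,\|w\|)$ for $[x,v]\in A(t)$ and $[y,w]\in A(s)$. For the pairs given by the two resolvents of one point, $\lambda\Delta$ is the distance between those resolvents. □

A *proximal scheme* on $[t_0,T]$ consists of times $t_0<\dots<t_m=T$ and points

$$x_k=J_{\lambda_k}(t_k)(x_{k-1}+\lambda_kf_k),\qquad\lambda_k=t_k-t_{k-1},$$

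with $x_0,f_k\in X$. We write $e_k=\sum_{i\le k}\lambda_i\|f_i\|$ and $\tau_k=\sum_{i\le k}\lambda_i^2$. The *interpolant* of the scheme equals $x_k$ on $[t_k,t_{k+1})$ and $x_m$ at $T$. The scheme is *uniform* if its steps are equal and all $f_k$ vanish.

A *contracting evolution system* on $\overline D$ is a family of nonexpansive maps $U(t,s):\overline D\to\overline D$, $t\ge s\ge0$, with $U(t,t)=I$ and $U(t,s)U(s,r)=U(t,r)$.

We say that $\{A(t)\}$ *generates* if there is such a system, with $U(t,s)x$ continuous in $(t,s)$, that has the following property. For every $[t_0,T]$ and $x\in\overline D$, the interpolants of proximal schemes converge uniformly to $U(\cdot,t_0)x$ as $\max\lambda_k\to0$, $e_m\to0$ and $x_0\to x$. We say that *the product formula diverges* if, for some $t_0<T$ and $u\in D(A(t_0))$, the sequence in (1.2) has no weak cluster point.

Finally, given $N\ge0$ and a partition $\pi=\{t_0=s_0<\dots<s_n=T\}$, define

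$$N_0=N,\qquad\theta_j=\Theta(s_j,s_{j+1},N_j),\qquad N_{j+1}=N_j+\theta_j.$$

The *final level* and the *cost* of $\pi$ are

$$M(\pi)=N_n,\qquad c(\pi)=\sum_{j<n}\theta_j\,(s_{j+1}-s_j).$$

Set $\mathcal C_\Theta(t_0,T,N)=\inf_\pi c(\pi)$. We say that $\Theta$ has *zero cost* if $\mathcal C_\Theta$ vanishes identically.

If $|A(t_0)u|\le N$, the *frozen trajectory* $y_\pi$ is given by

$$y_\pi(t_0)=u,\qquad y_\pi(s)=S_j(s-s_j)y_\pi(s_j)\quad\text{for }s\in[s_j,s_{j+1}],$$

where $S_j$ is the semigroup of $A(s_j)$. By (2.1), (2.3) and induction,

$$|A(s_j)y_\pi(s)|\le N_j\ \text{ on }[s_j,s_{j+1}],\qquad|A(T)y_\pi(T)|\le M(\pi). \tag{2.4}$$

In particular, $y_\pi$ is Lipschitz with constant $M(\pi)$.

## 3. Generation theorems and applications.

### 3.1. General moduli.

**Theorem 3.1.** *If $\Theta$ has zero cost, every family with modulus $\Theta$ generates. Moreover, every frozen trajectory satisfies*

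$$\|U(t,t_0)u-y_\pi(t)\|\le c(\pi),\qquad t_0\le t\le T. \tag{3.1}$$

*Proof.* Take a sequence of schemes with $\max\lambda_k\to0$, $e_m\to0$ and $x_0\to x\in\overline D$, and denote their interpolants by $x(\cdot)$. Fix $u$ with $|A(t_0)u|\le N<\infty$ and a partition $\pi$. Since $\delta>0$ is arbitrary in Theorem 4.1 below,

$$\limsup\ \sup_t\|x(t)-y_\pi(t)\|\le\|x-u\|+c(\pi).$$

The right-hand side can be made arbitrarily small by choosing first $u$ and then $\pi$. Hence the interpolants converge uniformly to a continuous function $U(\cdot,t_0)x$ that does not depend on the schemes, and (3.1) holds.

Nonexpansiveness is inherited from the resolvents, and the evolution law follows by concatenating schemes. For $s\le s'\le T$ we have $\|U(s',s)u-u\|\le(s'-s)\sup_{t\le T}|A(t)u|$. Together with the evolution law and the density of such $u$, this gives joint continuity. ■

The following converse is proved in section 5.4.

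**Theorem 3.2.** *Let $\Theta$ be a modulus that is concave in $N$ and does not have zero cost. Then, in a space $C[-R,R]$, there is a family with modulus $12\Theta$ for which the product formula diverges. Its operators are single-valued and have a common dense domain.*

**Corollary 3.3.** *For a modulus $\Theta$ that is concave in $N$, the following are equivalent:*

i) *every family whose modulus is a multiple of $\Theta$ generates, in every Banach space;*

ii) *every multiple of $\Theta$ has zero cost.*

**Remark 3.4.** Theorem 3.1 remains true if, on each ball of $X$, (2.2) holds with a modulus of zero cost that depends on the ball. Indeed, the proof applies (2.2) only at points obtained from $u$ by resolvent steps of total length at most $T-t_0$, and at limits of such points. They all lie within $(T-t_0)\sup_{t\le T}|A(t)u|$ of $u$, whatever the partition. □

**Example 3.1.** Let $f$ be a continuous function with values in a Banach space, and let $d(s,t)$ be the diameter of $f([s,t])$. The modulus $Cd(s,t)$ has zero cost by uniform continuity.

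For $\Theta=Cd(s,t)(1+N)$, writing $d_j=d(s_j,s_{j+1})$, we find

$$c(\pi)=C(1+N)\sum_j(s_{j+1}-s_j)\,d_j\prod_{i<j}(1+Cd_i).$$

By Corollary 3.3, all families with such moduli generate exactly when this expression has infimum zero on every interval, for every $C$.

Let $V_n=\sum_jd_j$ for the partition into $n$ equal parts. Its cost is $O(n^{-1}V_ne^{CV_n})$. It is therefore enough that $\liminf V_n/\log n=0$ on every interval, whereas bounded variation makes $V_n$ bounded. In view of Remark 3.4, both cases of [8] are included for $m$-accretive operators. □

### 3.2. Stationary moduli.

For stationary moduli, neither concavity nor a constant factor is needed. Set

$$h_\varepsilon(N)=\max\{r\in[0,1]:\vartheta(r,N)\le\varepsilon\}.$$

This function is positive and nonincreasing, and the area in (1.3) equals $\int_0^\infty h_\varepsilon$.

**Theorem 3.5.** *For a stationary modulus, the following are equivalent:*

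i) *the area condition (1.3) holds;*

ii) *the modulus has zero cost;*

iii) *every family with this modulus generates, in every Banach space.*

*If they fail, the product formula diverges for a family with this modulus in a space $C[-R,R]$.*

*Proof.* Assume i), and fix $\varepsilon$ and $N$. Starting from $t_0$, take consecutive intervals of lengths

$$h_\varepsilon(N+j\varepsilon),\qquad j=0,1,\dots \tag{3.2}$$

Since

$$\sum_{j<n}h_\varepsilon(N+j\varepsilon)\ge\frac1\varepsilon\int_N^{N+n\varepsilon}h_\varepsilon, \tag{3.3}$$

finitely many of them reach $T$, and we cut the last one there. Induction gives $N_j\le N+j\varepsilon$ and $\theta_j\le\varepsilon$. The cost is thus at most $\varepsilon(T-t_0)$, which proves ii).

Theorem 3.1 shows that ii) implies iii). When i) fails, a divergent family is constructed in section 5.3. ■

**Example 3.2.** Let $\omega$ be continuous, nondecreasing and subadditive, vanishing only at $0$, and let $\theta>0$. For $\vartheta=\omega(r)(1+N)^\theta$, condition (1.3) reads

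$$\int_0^1\omega(r)^{-1/\theta}\,dr=\infty.$$

This is Osgood's condition when $\theta=1$. For $\omega(r)=r^\alpha$, $0<\alpha\le1$, it means $\alpha\ge\theta$.

For $\vartheta=r\,g(N)$, with $g$ positive, continuous and nondecreasing, condition (1.3) reads $\int_0^\infty dN/g(N)=\infty$. □

**Example 3.3.** In $L^2(\mathbb R^d;\mathbb C)$ let $A(t)=-i\Delta+b(t,\cdot)\cdot\nabla$, with domain $H^2$. Assume that the real field $b$ is bounded, measurable and divergence-free in space, and that $\|b(t)-b(s)\|_\infty\le K|t-s|^{1/2}$.

By the Kato–Rellich theorem, $A(t)$ is skew-adjoint. From $\|\nabla y\|^2\le\|y\|\,\|\Delta y\|$ we obtain

$$\|\nabla y\|\le\|b\|_\infty\|y\|+\|y\|^{1/2}\|A(s)y\|^{1/2}.$$

As in Remark 2.2, (2.2) holds on each ball with a multiple of $|t-s|^{1/2}(1+N)^{1/2}$. The family therefore generates, although in general it satisfies neither hypothesis of [8]. □

### 3.3. Asymptotic equivalence.

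A locally bounded curve $z$ is an *almost-orbit* [14] of an evolution system $V$ if

$$\sup_{t\ge s}\|z(t)-V(t,s)z(s)\|\to0\quad\text{as }s\to\infty.$$

Two systems are *asymptotically equivalent* if the orbits of each are almost-orbits of the other. Given a grid $0=t_0<t_1<\dots\to\infty$, let $U_d(t,s)$ be the ordered product of the resolvents $J_{\lambda_k}(t_k)$ with $s<t_k\le t$.

**Theorem 3.6.** *Let $\Theta$ have zero cost. There is a grid, depending only on $\Theta$, such that $U$ and $U_d$ are asymptotically equivalent for every family with modulus $\Theta$. In particular, all orbits of $U$ converge strongly (weakly) as $t\to\infty$ if, and only if, all orbits of $U_d$ do.*

*Proof.* Put $D_n(N)=\{u:|A(n)u|\le N\}$. Given $n$, $N$ and $\eta>0$, Theorem 4.1, (2.4) and (3.1) provide numbers $m^*(n,N,\eta)$ and $M^*(n,N,\eta)\ge N$, independent of the family, with the following property. For $u\in D_n(N)$, the curve $U(\cdot,n)u$ and the interpolants of all uniform schemes from $u$ with $m\ge m^*$ steps stay, on $[n,n+1]$, within $\eta$ of one curve ending in $D_{n+1}(M^*)$.

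By (2.3), we may enlarge $M^*$ so that uniform schemes with fewer than $m^*$ steps themselves end in $D_{n+1}(M^*)$. For integers $p\ge1$ set

$$N_{p,0}=p,\qquad N_{p,n+1}=M^*(n,N_{p,n},2^{-n}/p).$$

Define the grid by dividing $[n,n+1]$ into $m^*(n,\max_{p\le n+1}N_{p,n},2^{-n})$ equal parts.

Let $V$ be one of $U,U_d$, and let $V'$ be the other. Let $z$ be an orbit of $V$, defined from an integer $n_0$ on. Given $\eta>0$, choose $p>2/\eta$ and $u_{n_0}\in D_{n_0}(p)$ within $\eta$ of $z(n_0)$. Inductively choose $u_{n+1}\in D_{n+1}(N_{p,n+1})$ within $2^{-n}/p$ of $V(n+1,n)u_n$. Then $\|u_n-z(n)\|\le2\eta$.

For $n\ge\max(p,n_0)$, the curves $V(\cdot,n)u_n$ and $V'(\cdot,n)u_n$ differ by at most $2^{1-n}$ on $[n,n+1]$. Summing these errors gives

$$\sup_{t\ge n}\|z(t)-V'(t,n)z(n)\|\le4\eta+2^{3-n}.$$

Replacing the starting time $n$ by $s\in[n,n+1]$ at most doubles this bound. So $z$ is an almost-orbit of $V'$.

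The last assertion follows from [1, Theorem 3.3]: if all orbits of a contracting evolution system converge strongly (weakly), then so do all its almost-orbits. ■

## 4. Kobayashi-type estimates.

### 4.1. Discrete-discrete estimate.

Fix $N$, a partition $\pi$ of $[t_0,T]$ and $\delta>0$. By continuity there are $L_j\ge0$ such that

$$\Theta(s,t,N_j)\le\delta+L_j|t-s|,\qquad s,t\in[t_0,T].$$

Set

$$\Gamma=c(\pi)+\delta(T-t_0),\qquad K=M(\pi)+\sum_jL_j(s_{j+1}-s_j).$$

**Theorem 4.1.** *Let $\{A(t)\}$ have modulus $\Theta$, and let $|A(t_0)u|\le N$. Every proximal scheme on $[t_0,T]$ satisfies*

$$\|x_k-y_\pi(s)\|\le\|x_0-u\|+e_k+\Gamma+K\sqrt{(t_k-s)^2+\tau_k} \tag{4.1}$$

*for all $k$ and $s\in[t_0,T]$. Consequently, any two schemes satisfy*

$$\begin{aligned}\|x_k-\widehat x_l\|\le{}&\|x_0-u\|+\|\widehat x_0-u\|+e_k+\widehat e_l+2\Gamma\\&+K\sqrt{(t_k-\widehat t_l)^2+2\tau_k+2\widehat\tau_l}.\end{aligned} \tag{4.2}$$

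**Remark 4.2.** For a constant operator, take $\Theta=0$ and $L_j=0$, and let $\delta\to0$. Then $\Gamma\to0$ and $K=N$, and (4.2) becomes Kobayashi's inequality up to the factors $2$ under the root. □

### 4.2. Optimal discrete-continuous estimate.

Let $\vartheta$ be a stationary modulus that satisfies (1.3). For the uniform scheme on $[0,T]$ with $m$ steps and $x_0=u$, define the worst-case error

$$E_m(T,N)=\sup\ \max_{k\le m}\|x_k-U(t_k,0)u\|.$$

The supremum is taken, for each $m$, over all Banach spaces, all families with this modulus, and all $u$ with $|A(0)u|\le N$.

**Theorem 4.3.** *For $\varepsilon>0$ set*

$$T_\varepsilon=\frac1\varepsilon\int_N^{N+\varepsilon\sqrt m}h_\varepsilon(p)\,dp.$$

i) *If $T\le T_\varepsilon$, then $E_m(T,N)\le7\varepsilon T+NT/\sqrt m$.*

ii) *For each $\beta\in(0,1)$ there are $c_\beta>0$ and $m_\beta$, depending only on $\beta$, with the following property. If $T_\varepsilon\le\beta T$, $h_\varepsilon(N)<1$ and $m\ge m_\beta$, then $E_m(T,N+\varepsilon)\ge c_\beta\,\varepsilon T$.*

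Because $\beta$ may be arbitrarily close to $1$, the theorem identifies the order of convergence even when that order depends on $T$.

**Corollary 4.4.** *Fix $T,N>0$. As $m\to\infty$:*

i) *if $\vartheta(r,p)=r^\alpha(1+p)^\theta$ with $0\le\theta<\alpha<1$, then $E_m\asymp m^{-\frac{\alpha-\theta}{2(1-\theta)}}$;*

ii) *if $\vartheta(r,p)=r^\theta(1+p)^\theta$ with $0<\theta<1$, then $E_m\asymp(\log m)^{-\frac\theta{1-\theta}}$;*

iii) *if $\vartheta(r,p)=r\log(e/r)(1+p)$ for $r\le1$, and $\vartheta(r,p)=1+p$ for $r\ge1$, then $E_m=m^{-\frac12e^{-T}+o(1)}$.*

*Proof.* In the first two cases, with $\alpha=\theta$ in the second, $h_\varepsilon(p)=\varepsilon^{1/\alpha}(1+p)^{-\theta/\alpha}$ for $\varepsilon<1$. Let $\varepsilon$ be $B$ times the claimed rate. Then $T_\varepsilon$ tends to a positive multiple of $B^{(1-\theta)/\alpha}$. Apply Theorem 4.3 i) with $B$ large, and ii) with $B$ small and $N/2$ in place of $N$.

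In the third case, $h_\varepsilon(p)\sim z/\log(1/z)$ with $z=\varepsilon/(1+p)$, uniformly in $p$ as $\varepsilon\to0$. For $\varepsilon=m^{-\gamma}$ with $0<\gamma<1/2$, integration gives $T_\varepsilon\to\log\frac1{2\gamma}$. The upper bound applies when $\gamma<e^{-T}/2$. The lower bound, again with $N/2$, applies when $\gamma>e^{-T}/2$. ■

## 5. Proofs of the estimates and of their sharpness.

### 5.1. Upper estimates.

Write $y=y_\pi$, $M=M(\pi)$ and $a_k(s)=\|x_k-y(s)\|$. Each $a_k$ is Lipschitz.

**Lemma 5.1.** *For $k\ge1$ and almost every $s\in[s_j,s_{j+1}]$,*

$$a_k'(s)\le\frac{a_{k-1}(s)-a_k(s)}{\lambda_k}+\|f_k\|+\Theta(s_j,t_k,N_j).$$

*Proof.* Put $\lambda=\lambda_k$, $z=x_{k-1}+\lambda f_k$ and $\sigma=\Theta(s_j,t_k,N_j)$. For $\mu>0$ let

$$w_l=J_\mu(s_j)^ly(s_j),\qquad w_l'=J_\mu(t_k)w_{l-1}.$$

Since $|A(s_j)w_{l-1}|\le N_j$, (2.2) gives $\|w_l'-w_l\|\le\mu\sigma$.

We have $(z-x_k)/\lambda\in A(t_k)x_k$ and $(w_{l-1}-w_l')/\mu\in A(t_k)w_l'$. Nonexpansiveness of the resolvent with parameter $\lambda\mu/(\lambda+\mu)$ yields Kobayashi's basic inequality

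$$(\lambda+\mu)\|x_k-w_l'\|\le\lambda\|x_k-w_{l-1}\|+\mu\|z-w_l'\|.$$

Replacing $w_l'$ by $w_l$ and rearranging, we get

$$\|x_k-w_l\|-\|x_k-w_{l-1}\|\le\mu\left[\frac{\|z-w_l\|-\|x_k-w_l\|}\lambda+\Big(1+\frac{2\mu}\lambda\Big)\sigma\right].$$

Sum over those $l$ for which $s_j+l\mu$ lies in a given subinterval of $[s_j,s_{j+1}]$, and let $\mu\to0$. Since $\|z-y(s)\|\le a_{k-1}(s)+\lambda\|f_k\|$, we obtain the integrated form of the assertion. ■

*Proof of Theorem 4.1.* Let $d_k(s)=\sqrt{(t_k-s)^2+\tau_k}$. For $k\ge1$ we have $d_{k-1}^2=d_k^2+2\lambda_kd_kd_k'$, and so

$$d_{k-1}\le\frac{d_{k-1}^2+d_k^2}{2d_k}=d_k+\lambda_kd_k'. \tag{5.1}$$

Let $\theta(\cdot)$ and $L(\cdot)$ equal $\theta_j$ and $L_j$ on $[s_j,s_{j+1})$. Define

$$b_k(s)=\|x_0-u\|+e_k+\int_{t_0}^s(\theta+\delta)+\Big(M+\int_{t_0}^sL\Big)d_k(s).$$

By (5.1), on $(s_j,s_{j+1})$ we have

$$b_k'\ge\frac{b_{k-1}-b_k}{\lambda_k}+\|f_k\|+\theta_j+\delta+L_jd_k.$$

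On the same interval,

$$\Theta(s_j,t_k,N_j)\le\Theta(s_j,s,N_j)+\Theta(s,t_k,N_j)\le\theta_j+\delta+L_jd_k(s).$$

Lemma 5.1 now shows that, almost everywhere,

$$\lambda_k(a_k-b_k)'+(a_k-b_k)\le a_{k-1}-b_{k-1}. \tag{5.2}$$

It remains to check the boundary values. Since $y$ is $M$-Lipschitz, $a_0\le b_0$. By (2.3) and the triangle inequality for $\Theta$,

$$|A(t_k)u|\le N+\Theta(t_0,T,N)\le M.$$

Hence $\|x_k-u\|\le\|x_{k-1}-u\|+\lambda_k\|f_k\|+\lambda_kM$, which gives $a_k(t_0)\le b_k(t_0)$.

Induction on $k$ in (5.2) yields $a_k\le b_k$, and (4.1) follows. For (4.2), add the estimates for the two schemes and use

$$\min_s\big(d_k(s)+\widehat d_l(s)\big)=\sqrt{(t_k-\widehat t_l)^2+\big(\sqrt{\tau_k}+\sqrt{\widehat\tau_l}\big)^2}.\qquad■$$

*Proof of Theorem 4.3 i).* Use the partition (3.2) of $[0,T]$. By (3.3) it has $n\le\lceil\sqrt m\rceil\le2\sqrt m$ intervals. Since $\vartheta$ is subadditive in $r$, we may take $\delta=\varepsilon$ and $L_j=\varepsilon/h_\varepsilon(N+j\varepsilon)$. Then

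$$c(\pi)\le\varepsilon T,\qquad\Gamma\le2\varepsilon T,\qquad K\le N+2n\varepsilon.$$

As $\tau_k\le T^2/m$, (4.1) gives $\|x_k-y_\pi(t_k)\|\le6\varepsilon T+NT/\sqrt m$. Add (3.1). ■

### 5.2. An extremal family.

Let $\Psi$ be a modulus defined for all real times. Fix $T>0$ and $R=T+2$. From now on $x$ denotes a point of $[-R,R]$. Set $X=C[-R,R]$ and

$$G(t,x,p)=\Psi(x\wedge t,\,t,\,p^+).$$

Thus $G$ is nonnegative, nondecreasing in $p$, and zero for $x\ge t$. On the dense domain $D=\{u\in C^1[-R,R]:u'(-R)=0\}$ define

$$(A(t)u)(x)=u'(x)+G(t,x,u'(x)). \tag{5.3}$$

**Lemma 5.2.** *The operators (5.3) are $m$-accretive and have modulus $\Psi$. More precisely, for $u,w\in D$ and $\lambda>0$,*

$$\max(u-w)\le\max\big(u+\lambda A(t)u-w-\lambda A(t)w\big), \tag{5.4}$$

$$\|A(t)u-A(s)u\|\le\Psi(s,t,\max u'),\qquad0\le\max u'\le\max A(s)u. \tag{5.5}$$

*Proof.* At a maximum point of $u-w$ we have $u'=w'$, unless the point is $R$, where $u'\ge w'$. In both cases $A(t)u\ge A(t)w$ there. This proves (5.4), and hence accretivity.

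The map $p\mapsto p+G(t,x,p)$ is an increasing bijection of $\mathbb R$. Its inverse $P(x,\cdot)$ is $1$-Lipschitz, and $P$ is jointly continuous. For $f\in X$, the problem

$$u'=P\big(x,(f-u)/\lambda\big),\qquad u(-R)=f(-R)-\lambda G(t,-R,0),$$

therefore has a $C^1$ solution on $[-R,R]$. This solution satisfies $u'(-R)=0$ and $u+\lambda A(t)u=f$.

Definition 2.1 gives $|G(t,x,p)-G(s,x,p)|\le\Psi(s,t,p^+)$. Together with $G\ge0$ and $u'(-R)=0$, this proves (5.5). Remark 2.2 then applies. ■

Consider the uniform scheme for (5.3) on $[0,T]$ with $m$ steps, and denote its iterates by $-v_0,\dots,-v_m$.

**Lemma 5.3.** *Let $Z=Z(t,y)$ belong to $C^1([0,T]\times\mathbb R)$, with $Z_y=0$ for $y\ge2$. Suppose that $Z(0,-x)\le v_0(x)$ on $[-R,R]$, and that*

$$Z_t(t,y)\le G\big(t,t-y,Z_y(t,y)\big)\quad\text{whenever }|t-y|\le R. \tag{5.6}$$

*Then $v_k(x)\ge Z(t_k,t_k-x)-o(1)$ as $m\to\infty$, uniformly in $k$ and $x$. If both assumed inequalities are reversed, then $v_k(x)\le Z(t_k,t_k-x)+o(1)$.*

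*Proof.* The curve $z(t)(x)=-Z(t,t-x)$ lies in $D$ and belongs to $C^1([0,T];X)$. By (5.6), it satisfies $\dot z+A(t)z\ge0$. With $\lambda=T/m$, (5.4) gives

$$\max\big(-v_k-z(t_k)\big)\le\max\big(-v_{k-1}-z(t_{k-1})\big)+\|z(t_{k-1})-z(t_k)+\lambda\dot z(t_k)\|.$$

The last term is $o(\lambda)$ uniformly in $k$, so summation proves the first assertion. The second is symmetric. ■

Suppose now that $v_0(x)=Z_0(-x)$, where $Z_0\in C^1(\mathbb R)$ and $Z_0'$ is supported in $[-2,2]$. Then

$$\lim_{m\to\infty}v_m(x)=Z_0(T-x)\qquad\text{for }T<x\le R. \tag{5.7}$$

For the lower bound, use $Z=Z_0(y)$ in Lemma 5.3. For the upper bound, use $Z=Z_0(y)+\Lambda t\,\eta(y)$. Here $\eta$ is smooth and nondecreasing, equals $0$ for $y\le-\delta$ and $1$ for $y\ge0$, and $\Lambda=\Psi(-R,T,\|Z_0'\|_\infty)$. Then let $\delta\to0$.

### 5.3. Stationary moduli.

Fix $\varepsilon$ and $N$ with $h_\varepsilon(N)<1$, and take

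$$\Psi(s,t,p)=\min\{\varepsilon,\ \vartheta(|t-s|,N+p)\},\qquad v_0=0.$$

By (5.5), the operators $\widetilde A(t)u=A(t)u+N$ satisfy $\|\widetilde A(s)u\|\ge N+\max u'$. Hence they have modulus $\vartheta$, and $\|\widetilde A(0)0\|\le N+\varepsilon$. Their iterates are $-v_k-Nt_k$. This shift affects neither convergence nor errors, so it suffices to study $v_k$.

Set $\kappa(p)=h_\varepsilon(N+p)$ and $a(Q)=\int_0^Q\kappa$ for $Q>0$. Since $\kappa<1$, we have

$$G(t,t-y,p)=\varepsilon\quad\text{whenever }p\ge0\text{ and }y\ge\kappa(p).$$

**Lemma 5.4.** *For $Q>0$ and $0<\delta<1$,*

$$v_k(x)\ge\varepsilon t_k-a(Q)-\delta-o(1)\qquad\text{if }x\le t_k-\kappa(Q)-\delta,$$

*uniformly as $m\to\infty$.*

*Proof.* For $y\ge0$, let $q(y)$ be the length of $\{p\in[0,Q]:\kappa(p)>y\}$. This function is bounded and nonincreasing, vanishes for $y\ge1$, and has integral $a(Q)$. If $y\ge\kappa(Q)$ and $p>q(y)$, then $\kappa(p)\le y$.

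Choose a continuous $\widetilde q\ge0$, supported in $[0,2]$, with $\widetilde q>q$ on $[\kappa(Q),1]$ and $\int\widetilde q\le a(Q)+\delta$. Let $\eta$ be smooth and nondecreasing, equal to $0$ for $y\le\kappa(Q)$ and to $1$ for $y\ge\kappa(Q)+\delta$. Put

$$Z(t,y)=\varepsilon t\,\eta(y)-\int_y^\infty\widetilde q.$$

Then $Z(0,\cdot)\le0$ and $Z_y\ge\widetilde q$. For $y\ge\kappa(Q)$, the right-hand side of (5.6) equals $\varepsilon\ge Z_t$. For the other values of $y$, $Z_t=0$. So Lemma 5.3 applies. ■

*End of the proof of Theorem 3.5.* Suppose $\int_0^\infty h_\varepsilon<\infty$. Then $h_\varepsilon(p)\to0$ as $p\to\infty$, so we can choose $N$ with $h_\varepsilon(N)<1$. Take $T>a(\infty)/\varepsilon$.

Point evaluations are weakly continuous on $X$. By (5.7), a weak cluster point $v$ of the final iterates $v_m$ would vanish on $(T,R]$. By Lemma 5.4 with $Q\to\infty$ and $\delta\to0$, it would satisfy $v\ge\varepsilon T-a(\infty)>0$ on $[-R,T)$. No continuous function does both. ■

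*Proof of Theorem 4.3 ii).* Fix $m$ and put $Q=\varepsilon\sqrt m$. Then

$$a(Q)=\varepsilon T_\varepsilon\le\beta\varepsilon T,\qquad\kappa(Q)\le a(Q)/Q\le T/\sqrt m.$$

Since (1.3) holds, $\widetilde A$ generates, and so does $A$. Let $v(t)=-U(t,0)0$, where $U$ is the evolution system of $A$. Refining the mesh in (5.7) and Lemma 5.4, with $Q$ fixed, we obtain

$$v(T)(T)=0,\qquad v(t)(x)\ge\varepsilon(t-\beta T)\quad\text{for }-R\le x\le t-T/\sqrt m. \tag{5.8}$$

Return to the scheme with $m$ steps. Put $\lambda=T/m$ and $E=\max_k\|v_k-v(t_k)\|$. Since $A(t)0\ge0$, (5.4) gives $v_k\ge0$. Since $G\ge0$, we also have $v_k+\lambda v_k'\ge v_{k-1}$. Extend each $v_k$ by zero to the left of $-R$. Integration gives

$$v_k(x)\ge\int_0^\infty v_{k-1}(x-\lambda z)e^{-z}\,dz.$$

Therefore, if $\xi_n$ is a sum of $n\le m$ independent exponential variables of mean one,

$$E\ge v_m(T)\ge\mathbb E\,v_{m-n}(T-\lambda\xi_n).$$

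Take $\gamma=(1-\beta)/3$, $m\ge1/\gamma$ and $n=\lceil\gamma m\rceil$. Then $t_{m-n}-\beta T\ge\gamma T$. On the event $\{n+\sqrt m\le\xi_n\le2m\}$, (5.8) yields

$$v_{m-n}(T-\lambda\xi_n)\ge\gamma\varepsilon T-E.$$

By the central limit theorem, the probability of this event has a positive limit that depends only on $\gamma$. It is thus at least some $p_\beta>0$ for $m\ge m_\beta$. As $v_{m-n}\ge0$, we conclude that $E\ge p_\beta(\gamma\varepsilon T-E)$. Hence $E\ge\frac12p_\beta\gamma\,\varepsilon T$. ■

### 5.4. Concave moduli.

Let $\Theta$ be concave in its last variable, and suppose $\mathcal C_\Theta(a,a+b,N)=c_0>0$. Costs increase with $N$, so we may assume $N>0$.

Replace $\Theta(s,t,\cdot)$ by $\Theta(a+s^+,a+t^+,\cdot)$, which is a modulus for all real times. A family with twelve times this modulus has, after translation by $a$, twelve times the original one. We may therefore work on $[0,b]$, with a modulus that vanishes on intervals of negative times.

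Choose $r_0\in(0,1/4)$ such that $\Theta(s,s+r_0,N)\le N/4$ for all $s\le b+2$. By concavity,

$$\Theta(s,s+r_0,M)\le M/4\qquad\text{for }M\ge N,\ s\le b+2. \tag{5.9}$$

On $\Omega=(-1,b+2)\times(0,r_0)$ define the value function

$$W(t,r)=\inf\Big\{c(\pi)+rM(\pi)+2(t-r-s)\,\Theta\big(s,s+r,M(\pi)\big)\Big\}. \tag{5.10}$$

The infimum is over $s\in[t-2r,t-r]$ and partitions $\pi$ of $[-2,s]$ with initial level $N$.

Parametrizing $s$ and the points of $\pi$ by their relative positions shows that $W$ is an infimum of continuous functions. It is therefore measurable. Taking $s=t-r$ and the trivial partition gives a uniform bound $0\le W\le W_*$. Moreover,

$$W(t,r)=Nr\ \text{ for }t\le0,\qquad W(t,r)\ge c_0\ \text{ for }t\ge b+\tfrac12. \tag{5.11}$$

The second statement holds because then $s\ge b$, and the partition that $\pi$ induces on $[0,b]$ costs no more than $\pi$.

**Lemma 5.5.** *Let $\beta\ge0$, and let $(t,r)$ move in $\Omega$ with velocity $(1,-\beta)$ for a time $\sigma$. Suppose that $[t-2r,t]$ stays inside a fixed interval $[t_-,t_+]$. Then $W$ increases by at most*

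$$\sigma\,\sup_{M\ge0}\big\{2\Theta(t_-,t_+,M)-\beta M/2\big\}.$$

*Proof.* Take any pair $(s,\pi)$ that is admissible at the initial point, and write $M=M(\pi)$. Since $t-r$ increases, the pair remains admissible until $t-2r$ reaches $s$.

During this time $\theta=\Theta(s,s+r,M)$ is nonincreasing, while $t-r-s$ is nonnegative and grows at rate $1+\beta$. So the expression in (5.10) grows at rate at most

$$-\beta M+2(1+\beta)\theta\le2\Theta(t_-,t_+,M)-\beta M/2.$$

Here we used (5.9) and $[s,s+r]\subset[t_-,t_+]$.

When $s=t-2r$, append the point $s+r=t-r$ to $\pi$. The new pair is admissible, and its value is

$$\big(c(\pi)+r\theta\big)+r(M+\theta)=c(\pi)+rM+2r\theta.$$

This equals the value of the old pair, so we can continue with the new one. Only finitely many changes occur, because $r$ is bounded below on the segment. Taking the infimum over the initial pair completes the proof. ■

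*Proof of Theorem 3.2.* Use the family (5.3) with $\Psi=12\Theta$ and $T=b+1$. We turn $W$ into a barrier.

Fix $y_1\in(0,r_0/2)$ and $0<\delta<y_1/9$. Let $\phi$ be a smooth probability density with compact support in $(0,\delta)\times(-\delta,\delta)$, even in its second variable. The convolution $V=W*\phi$ is smooth near $[0,T]\times[y_1/3,2r_0/3]$.

At a point $(t,r)$ of this rectangle, the convolution involves only a compact subset of the open box $(t-\delta,t)\times(r-\delta,r+\delta)$. Every $(t',r')$ in that box satisfies $[t'-2r',t']\subset[t-3r,t]$. Lemma 5.5 therefore gives, for every $\beta\ge0$,

$$V_t\le\beta V_r^++\sup_{M\ge0}\big\{2\Theta(t-3r,t,M)-\beta M/2\big\}.$$

A continuous, concave, nondecreasing function on $[0,\infty)$ is the infimum of its affine majorants with nonnegative slope. Minimizing over $\beta$ thus yields $V_t\le2\Theta(t-3r,t,2V_r^+)$.

Put $Y(t,y)=V(t,y/3)$. By concavity, on $[0,T]\times[y_1,2r_0]$ we have

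$$Y_t\le2\Theta(t-y,t,6Y_y^+)\le G(t,t-y,Y_y). \tag{5.12}$$

Also $0\le Y\le W_*$, and (5.11) gives $Y(0,y)=Ny/3$ and $Y(T,y)\ge c_0$.

Choose a smooth function $\zeta$, supported in $[y_1,2r_0]$, that increases from $0$ to $1$ on $[y_1,2y_1]$, equals $1$ on $[2y_1,r_0]$, and decreases to $0$ on $[r_0,2r_0]$. Take the decreasing part independent of $y_1$. Let $\ell=0$ on $(-\infty,r_0]$ and $\ell=W_*(1-\zeta)$ on $[r_0,\infty)$. Set

$$Z(t,y)=\zeta(y)Y(t,y)+\ell(y).$$

Since $0\le Y\le W_*$, we have $Z_y\ge\zeta Y_y$. On $[0,\infty)$ the function $G(t,x,\cdot)$ is nonnegative, concave and nondecreasing. Hence (5.12) gives

$$Z_t\le\zeta\,G(t,t-y,Y_y)\le G(t,t-y,\zeta Y_y)\le G(t,t-y,Z_y)$$

on the support of $\zeta$. Elsewhere $Z_t=0$. So $Z$ satisfies (5.6).

Next, $Z(0,y)\le N\min\{y^+,1\}+\ell(y)$. This continuous majorant vanishes at $y=0$ and depends on neither $y_1$ nor $\delta$. Fix a $C^1$ function $Z_0$ above it, with $Z_0(0)<c_0$ and $Z_0'$ supported in $[-2,2]$. Start the scheme from $v_0(x)=Z_0(-x)$, so that $-v_0\in D$.

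Suppose that the final iterates $v_m$ had a weak cluster point $v\in X$. By (5.7) and continuity, $v(T)=Z_0(0)<c_0$. By Lemma 5.3, $v\ge c_0$ on $[T-r_0,T-2y_1]$. Letting $y_1\to0$ gives $v(T)\ge c_0$, a contradiction. Hence the product formula diverges. ■
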